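# Worst-Case Learning in Relativized Pessiland: Separating the Base of the Learning Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the hardness of NP forces learning to be hard. Nanashima (2020) divided this question into stages, called the learning hierarchy. The first stage asks for an auxiliary-input hitting set generator from the hardness of NP. We show that no relativizing argument completes even this stage, even if it assumes exponential average-case hardness against circuits.

We construct a single oracle with two properties. First, a deterministic polynomial-time algorithm predicts *every* labeled sequence essentially as well as the Bayes mixture of any given circuit class. As a result, all polynomial-size circuits are learnable in the distribution-free PAC, agnostic, and online models, no auxiliary-input hitting set generator exists, and time-bounded Kolmogorov complexity can be approximated within an additive logarithmic term. Second, $\mathsf{UP}\cap\mathsf{coUP}$ contains a language that is as hard on average for circuits as a random function, and the polynomial hierarchy is infinite.

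Earlier barriers to the NP-hardness of improper learning restrict the form of the reduction or concern only uniform algorithms. Our oracle has neither limitation. It also refutes the relativized form of Hirahara's conjecture that GapMINKT is NP-hard under $\mathsf{coNP}/\mathsf{poly}$-Turing reductions.

**Keywords:** Computational learning theory, improper learning, auxiliary-input primitives, relativization, meta-complexity.

## 1. Introduction

If $\mathsf P=\mathsf{NP}$, then polynomial-size circuits are PAC learnable (Valiant, 1984; Blumer et al., 1987). Whether the converse holds is one of the oldest questions in computational learning theory. When the learner may use any efficiently computable hypothesis, the known hardness results start from cryptographic or other structured assumptions (e.g., Kearns and Valiant, 1994; Daniely and Shalev-Shwartz, 2016). No such result is known from $\mathsf{NP}\not\subseteq\mathsf P/\mathsf{poly}$, from the non-collapse of the polynomial hierarchy, or from the average-case hardness of NP.

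Nanashima (2020) organized this gap into a *learning hierarchy*. Its levels include the following statements, each implied by the next.

- (LH0) $\mathsf{NP}\not\subseteq\mathsf{BPP}$.
- (LH1) An auxiliary-input hitting set generator exists.
- (LH3) Polynomial-size circuits are not PAC learnable.
- (LH4) A one-way function exists.

That paper left the converse implications open and proposed them as a way to explore Pessiland, the world where NP is hard on average but one-way functions do not exist (Impagliazzo, 1995). The step from (LH0) to (LH1) is where hardness must first be turned into pseudorandomness. Every proof that bases the hardness of learning on NP has to make it.

In this paper, we show that this step fails relative to an oracle, by a wide margin on both sides. In our world, NP contains languages of nearly maximum circuit complexity. Yet learning is easy for worst-case targets, adversarial examples, and arbitrary labels.

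## 2. Our Results

Relative to an oracle, all algorithms and circuits may query it. This includes target functions and generators. We write $|C|$ for the length of the binary description of a circuit $C$. We assume that $|C|$ is at least the number of inputs and at least the number of wires.

An *evaluation circuit* $E:\{0,1\}^s\times\{0,1\}^n\to\{0,1\}$ specifies the concept class $\{E(u,\cdot):u\in\{0,1\}^s\}$. A universal circuit gives the class of all circuits of a given size. A *history* of length $m$ is a sequence $h=((x_1,b_1),\dots,(x_m,b_m))$ of examples and labels. We write $h_i$ for its prefix of length $i$, and $h\circ(x,b)$ for its extension by one pair.

### 2.1. Universal Prediction in a World Where NP Is Hard

We capture many learning tasks by one requirement, modeled on the induction method of Solomonoff (1964).

**Definition 1 (Bayes mixture)** *For an evaluation circuit $E$ and a history $h$, let*
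$$M_E(h)=\Pr_{u\leftarrow\{0,1\}^s}\big[E(u,x_i)=b_i\text{ for all }i\big].$$

**Definition 2 (Universal predictor)** *A universal predictor is a deterministic polynomial-time algorithm that, on input $(1^t,E,h,x)$, outputs a probability distribution $\pi(\cdot\mid h,x)$ on $\{0,1\}$ with the following property. For every $t$, every $E$ with $|E|\le t$, and every history $h$ of length $m\le t$,*
$$\pi(h):=\prod_{i=1}^m\pi(b_i\mid h_{i-1},x_i)\ \ge\ \Big(1-\frac1t\Big)M_E(h).$$

Nothing is assumed about how $E$ or the history was produced. Our main theorem is the following.

**Theorem 3 (Universal prediction with hard NP)** *There exists an oracle $A$ with the following properties.*

1. *A universal predictor exists relative to $A$.*
2. *There is a language $L\in\mathsf{UP}^A\cap\mathsf{coUP}^A$ such that, for all sufficiently large $n$, every $n$-input oracle circuit $C$ satisfies*
$$\Pr_{z\leftarrow\{0,1\}^n}\big[C^A(z)=L(z)\big]\le\frac12+\sqrt{\frac{|C|}{2^n}}.$$
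3. *The hierarchy $\mathsf{PH}^A$ is infinite. In particular, $\mathsf{NP}^A\not\subseteq\mathsf{coNP}^A/\mathsf{poly}$.*

The bound in item 2 is the one that the usual counting argument gives for a uniformly random function. The witnesses for $L$ have linear length, so satisfiability of $A$-oracle circuits with $N$ variables requires circuits of size $2^{\Omega(N)}$.

### 2.2. Consequences for Learning and the Learning Hierarchy

Let $\mathrm K^T(y\mid z)$ be the length of a shortest program that prints $y$ from $z$ within $T$ steps on a fixed efficient universal machine.

**Theorem 4** *Relative to any oracle for which a universal predictor exists, there are polynomial-time algorithms for the following tasks.*

1. *(Range refutation) Given a circuit $G:\{0,1\}^n\to\{0,1\}^\ell$ and $1^k$, a deterministic test on $\{0,1\}^\ell$ rejects every string in the range of $G$, and rejects at most $(1+1/k)2^n$ strings in all.*
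2. *(Realizable learning) Given $E$, a deterministic online learner makes at most $s$ mistakes on any sequence labeled by a concept of $E$. From $m$ independent examples, under any distribution, it attains expected error at most $s/m$.*
3. *(Agnostic learning) Given $E$ and $1^m$, an online learner has expected regret at most $2\sqrt{(s+1)m}$ against the best concept of $E$ on every labeled sequence of length $m$. From $m$ independent labeled examples, under any distribution, it attains expected excess error at most $2\sqrt{(s+1)/m}$.*
4. *(Extrapolation) Given a circuit $F(u,\rho)$ with $u\in\{0,1\}^s$, one can compute the next-bit probabilities of a distribution $\pi$ such that $\mathrm{KL}(F(u,\rho)\,\|\,\pi)\le s+1$ for every $u$, where $\rho$ is uniform.*
5. *(Compression) Given $(y,z,1^T)$, one can deterministically find a program of length at most $\mathrm K^T(y\mid z)+O(\log|y|)$ that prints $y$ from $z$ in time $\mathsf{poly}(T,|y|,|z|)$.*

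Items 2 and 3 match the standard guarantees of the exponential-time Halving and Weighted Majority algorithms, the latter up to a constant (Littlestone, 1988; Littlestone and Warmuth, 1994). Item 4 gives sequence extrapolation and distribution learning for worst-case samplers. Sequence extrapolation is the strongest of the "learning paradises" surveyed by Goldberg et al. (2026).

An auxiliary-input hitting set generator (AIHSG) is a polynomial-time computable family $G_z:\{0,1\}^n\to\{0,1\}^\ell$ that no polynomial-time test breaks for all $z$. A test breaks $G_z$ if, given $z$, it rejects the whole range of $G_z$ and accepts more than half of all strings. We take $\ell\ge n+2$, because for $\ell=n+1$ every injective map is trivially unbreakable in this sense. Even at that stretch, item 1 gives a test that accepts a $1/2-1/\mathsf{poly}$ fraction of strings.

**Corollary 5 (The base of the learning hierarchy is strict)** *Relative to $A$, (LH0) holds, no AIHSG exists, and polynomial-size circuits are PAC, agnostically, and online learnable. Hence no relativizing proof derives an AIHSG, or the hardness of any of these learning tasks, even from the combined assumptions that $\mathsf{UP}\cap\mathsf{coUP}$ is exponentially hard on average for circuits and that $\mathsf{PH}$ is infinite.*

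This covers relativizing reductions with any amount of adaptivity, randomness, and polynomial advice.

### 2.3. Consequences for Meta-Complexity

GapMINKT is the promise problem of distinguishing $\mathrm K^T(y)\le s$ from $\mathrm K^{\mathsf{poly}(T,|y|)}(y)>s+O(\log|y|)$. Larger gaps only make it easier. Hirahara (2018) reduced a version with a larger gap to an average-case problem in NP. To avoid the oracle barrier of Ko (1991), he conjectured that this version is NP-hard under $\mathsf{coNP}/\mathsf{poly}$-Turing reductions.

**Corollary 6** *Relative to $A$, GapMINKT and its conditional version are solvable in deterministic polynomial time. Neither is NP-hard under $\mathsf{coNP}/\mathsf{poly}$-Turing reductions. Moreover, their easiness coexists with exponential average-case hardness of NP for circuits.*

### 2.4. Related Work

**BARRIERS TO THE NP-HARDNESS OF LEARNING**

Applebaum et al. (2008) showed that several kinds of non-adaptive reductions from NP to improper learning would collapse the polynomial hierarchy. They also showed that reductions with constantly many adaptive rounds would turn average-case hardness of NP into one-way functions. Nanashima (2021) obtained related consequences for non-adaptive reductions to breaking AIHSGs. Goldberg and Kabanets (2025) connected certain forms of NP-hardness of learning with witness encryption. General Turing reductions remain open, as Cavalar et al. (2026) point out. These results concern unrelativized reductions of restricted form, whereas ours concerns relativizing proofs of any form.

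Ko (1991) gave oracle barriers to uniform NP-hardness reductions for finding short consistent programs. Hardness against uniform algorithms is in fact easy to combine with PAC learnability. One adds to a PSPACE-complete oracle at most one hidden string per length, and the learner treats these strings as part of the target. In that world, however, $\mathsf{NP}\subseteq\mathsf P/\mathsf{poly}$ and the polynomial hierarchy collapses. Our difficulty is that the hidden information is exponentially larger than any sample.

Ren and Santhanam (2022) ruled out relativizing reductions from average-case NP to GapMINKT that are *robust*, meaning that they tolerate inconsistent answers outside the promise. Corollary 6 removes that restriction.

**RELATIVIZED PESSILAND AND HEURISTICA**

Wee (2006) constructed a relativized Pessiland from an oracle that verifies hidden random values. We use the same source of hardness. Chen et al. (2026) constructed quantum versions of Pessiland without auxiliary-input quantum primitives.

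The absence of one-way functions gives strong average-case learners (Hirahara and Nanashima, 2023), but it does not give worst-case learners by a relativizing proof. PAC learning can remain hard when no auxiliary-input one-way function exists (Xiao, 2009), and even when NP is easy on average (Hirahara and Nanashima, 2021). Together with the last result, Theorem 3 shows that neither of "NP is hard on average" and "PAC learning is hard" implies the other relative to all oracles.

**TECHNIQUES**

Our lower bound is a counting argument in the style of Gennaro and Trevisan (2000). Bitansky et al. (2017) used randomness to make a powerful oracle insensitive to small changes. Our detector uses weighted min-wise sampling (cf. Broder, 1997), and its analysis resembles the $\varepsilon$-net argument of Haussler and Welzl (1987). To our knowledge, the stability notion below and its combination with a prior over hypothetical oracles are new.

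## 3. Discussion and Future Direction

### 3.1. Why Prediction Can Be Easier than Search

Computing $M_E$ is $\#\mathsf P$-hard, and deciding whether $M_E(h)>0$ is NP-hard. Definition 2 escapes both facts because it is one-sided. The predictor may spend a $1/t$ fraction of its probability on histories that no concept explains. Our predictor spends it on witnesses that do not exist.

Both features are necessary for Theorem 3. To see this, take a history of length one and let $E(u,x)=\varphi(u)$. An upper bound $\pi(h)\le K\cdot M_E(h)$, for any finite $K$, would decide the satisfiability of $\varphi$. Replacing $1/t$ by $2^{-t}$ would count its satisfying assignments.

### 3.2. What Remains Open

Our result is a relativization barrier, and it does not decide the unrelativized implication. Hirahara (2022) used non-relativizing tools to prove NP-hardness of learning when the hypothesis size is restricted. Theorem 3 shows that such tools are required for unrestricted hypotheses, even under much stronger assumptions on NP. We do not know whether the barrier extends to algebrization.

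Our hard search problem is total and has unique solutions. It is open whether it can be placed in PLS or PPAD. Our proof uses the fact that knowing some witnesses gives no help in finding others, which fails for path-following problems.

## 4. Proof Techniques and Sketches

We outline the ideas here. Complete proofs are in Appendices A, B, and C. We make no attempt to optimize exponents.

Each string $z$ has a secret random witness $w(z)$. The oracle tests membership in the set $W$ of all pairs $(z,w(z))$, and $L(z)$ is the first bit of $w(z)$.

Adding unlimited computation to this oracle does not make learning easy. Consider the concept $f_u(z,v)=[(z,v\oplus u)\in W]$. Its positive examples $(z,w(z)\oplus u)$ look uniform to anyone who cannot find their witnesses. So the oracle must sometimes search exponentially many candidates for witnesses. It must do so without helping a circuit that already knows many witnesses to find another. It must also handle targets that call the oracle themselves.

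**STEP 1: STABLE SELECTION QUERIES**

We allow access to $W$ in only one way. A *selection query* is a list, possibly of exponential length, of small sets of candidate pairs. The answer is the first listed set contained in $W$.

The query is *stable* if the following holds for every set $S$ of pairs that the caller might know: given $S\subseteq W$, only $\mathsf{poly}^k$ possible answers contain $k$ new pairs. This property survives adaptive composition. Each fixed new pair is exponentially unlikely to lie in $W$, so stable queries rarely reveal new witnesses.

Stable queries can still do useful work. Let $N$ be a random small set of candidates, and let $d$ be a large polynomial. We construct a stable query that finds a true pair whenever $\mathbb E[d^{|N\cap W|}]$ is noticeably above $1$. We call it a *detector*. It works even if $N$ meets $W$ with exponentially small probability, provided that the intersection is then large.

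**STEP 2: A PRIOR THAT IMAGINES WITNESSES**

The predictor keeps a set $S\subseteq W$ of pairs found so far. It considers all executions of all concepts in all worlds that extend $S$, and discounts each execution by $1/d$ for every imagined pair. Let $Z_S(h)$ be the total weight of the executions that produce $h$. By stability, imagined pairs increase the total weight only slightly in each round.

### 4.1. Universal Prediction with Hard NP: Proof Sketch of Theorem 3

The predictor applies a detector to the posterior distribution of imagined pairs and adds what it finds to $S$. When nothing more is found, revealing all of $W$ could increase $Z_S(h)$ only slightly. Since $Z_W(h)\ge M_E(h)$, predicting in proportion to $Z_S$ gives the required bound by a telescoping product.

The search ends after polynomially many discoveries. The predictor itself uses only stable queries, and a short input cannot lead such an algorithm to many witnesses. We then put the predictor into the oracle, with enough padding to avoid circularity. Every oracle circuit is now a composition of stable queries, which yields the hardness of $L$.

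### 4.2. From Prediction to Learning: Proof Sketch of Theorem 4

A history explained by an $s$-bit representation receives probability at least $(1-1/t)2^{-s}$. Only about $2^s$ label sequences can have such probability, which gives refutation and compression. Every mistake costs a factor of two in probability, which gives the mistake bound. For agnostic learning, we add label noise to the class and discard the rounds in which the predictor was confident and correct.

## Appendix A. Stable Selection Queries

### A.1. Preliminaries and Formal Definitions

Logarithms are to base 2 unless written $\ln$. Fix $a=220$. A *point* of *rank* $n\ge1$ is a pair $(z,w)\in\{0,1\}^n\times\{0,1\}^{an}$. Let $\Omega_r$ be the set of points of rank at most $r$, so that $|\Omega_r|\le2^{(a+1)r+1}$. A *world* is an arbitrary set of points.

The *true world* is $W=\{(z,w(z)):|z|\ge1\}$, where the strings $w(z)\in\{0,1\}^{a|z|}$ are independent and uniform. Put $W_r=W\cap\Omega_r$, so that $|W_r|<2^{r+1}$. Once $W_r$ is fixed, every set $N$ of $k$ points disjoint from $W_r$ satisfies
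$$\Pr[N\subseteq W\mid W_r]\le 2^{-a(r+1)k}.\tag{1}$$
Indeed, the probability is zero unless the points of $N$ have ranks above $r$ and distinct first coordinates.

**Definition 7 (Stable selection queries)** *A selection query $Q$ is a finite list of distinct finite sets of points whose last entry is $\emptyset$. Its answer $Q(S)$ in a world $S$ is the first listed set contained in $S$. The query is $c$-stable if:*

- *every listed set is a subset of $\Omega_c$ of size at most $c$; and*
- *for every finite world $S$ and every $k\ge1$, at most $(c(|S|+1))^k$ of the sets $T$ listed before $Q(S)$ satisfy $|T\setminus S|=k$.*

A $c$-stable query is also $c'$-stable for every $c'\ge c$. The *membership query* $(\{p\},\emptyset)$ is $n$-stable if $p$ has rank $n$. The *trivial query* $(\emptyset)$ is $1$-stable.

**Definition 8 (Selection trees)** *A selection tree $\mathcal T$ is a finite decision tree whose internal nodes carry selection queries, with one child for each listed set, and whose leaves carry outputs. It has cost at most $c$ if its depth is at most $c$ and all its queries are $c$-stable.*

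*We write $\mathcal T(S)$ for the leaf reached in the world $S$. The support $\operatorname{supp}\tau$ of a leaf $\tau$ is the union of the answers on the path to $\tau$. The leaf is $S$-feasible if $\mathcal T(S\cup\operatorname{supp}\tau)=\tau$.*

Computation between queries is free. If trees are run one after another, possibly adaptively, their cost bounds add.

### A.2. Counting Feasible Leaves

**Lemma 9** *Let $S\subseteq S'$. Every $S'$-feasible leaf is $S$-feasible. In particular, $\mathcal T(S')$ is $S$-feasible.*

**Proof** Let $\tau$ be $S'$-feasible. Each answer on its path is the first listed set contained in $S'\cup\operatorname{supp}\tau$. That answer is also contained in the smaller world $S\cup\operatorname{supp}\tau$, so it is the first such set there too. For the last assertion, $\mathcal T(S')$ has its support inside $S'$, so it is $S'$-feasible. ■

**Lemma 10** *Let $\mathcal T$ have cost at most $c$, and let $S$ be finite. For every $k\ge0$, the number of $S$-feasible leaves $\tau$ with $|\operatorname{supp}\tau\setminus S|=k$ is at most $\big(c^2(|S|+c^2)\big)^k$.*

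**Proof** A support has at most $c^2$ points, so we may assume $k\le c^2$. Let $Q_1,Q_2,\dots$ and $T_1,T_2,\dots$ be the queries and answers on the path to such a leaf $\tau$. Put
$$S_j=S\cup T_1\cup\dots\cup T_j,\qquad k_j=|T_j\setminus S_{j-1}|.$$
Padded with zeros, $(k_j)$ is a sequence of $c$ nonnegative integers with sum $k$. There are at most $c^k$ such sequences. Fix one of them.

The answers $T_1,\dots,T_{j-1}$ determine $Q_j$ and $S_{j-1}$. We have $T_j=Q_j(S\cup\operatorname{supp}\tau)$ and $S_{j-1}\subseteq S\cup\operatorname{supp}\tau$. Hence $T_j$ equals or precedes $Q_j(S_{j-1})$.

If $k_j=0$, then $T_j\subseteq S_{j-1}$, which forces $T_j=Q_j(S_{j-1})$. If $k_j\ge1$, then $T_j$ strictly precedes $Q_j(S_{j-1})$, and $|S_{j-1}|+1\le|S|+k\le|S|+c^2$. By stability, there are at most $(c(|S|+c^2))^{k_j}$ choices for $T_j$. Multiplying over $j$, and then by $c^k$, proves the lemma. ■

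### A.3. Stable Detectors

**Lemma 11 (Detector)** *Let $d\ge a+2$ be an integer, and let $\mu$ be a distribution on subsets of $\Omega_d$ of size at most $d$. There is a random selection query $Q$, whose distribution depends only on $\mu$ and $d$, with the following properties.*

1. *$Q$ is always $d^6$-stable, and every listed set is contained in a set of positive $\mu$-probability.*
2. *For every world $V$ with $\mathbb E_{N\leftarrow\mu}[d^{|N\cap V|}]\ge1+1/d$, we have $\Pr_Q[Q(V)=\emptyset]\le2^{-d}$.*

**Proof** For $T\subseteq\Omega_d$, define $\nu(T)=d^{|T|}\Pr_{N\leftarrow\mu}[T\subseteq N]$. Then $\nu(\emptyset)=1$. By the binomial theorem, every world $S$ satisfies
$$R(S):=\sum_{T\subseteq S}\nu(T)=\mathbb E\big[(1+d)^{|N\cap S|}\big].\tag{2}$$
Since $|N|\le d$, we also have, for every $k\ge1$,
$$\sum_{T:\,|T\setminus S|=k}\nu(T)=\mathbb E\left[(1+d)^{|N\cap S|}\binom{|N\setminus S|}{k}d^k\right]\le d^{2k}R(S).\tag{3}$$

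Give each nonempty $T$ with $\nu(T)>0$ an independent *arrival time*, exponentially distributed with rate $\nu(T)$. Let $Q_0$ list the sets that arrive by time $d^2$, in order of arrival, followed by $\emptyset$. Let $Q=Q_0$ if $Q_0$ is $d^6$-stable, and let $Q$ be trivial otherwise. Item 1 holds by construction.

We first show that $Q_0$ is $d^6$-stable except with probability $e^{-d}$. It suffices to check worlds $S\subseteq\Omega_d$, because points outside $\Omega_d$ affect no answer and only increase $|S|$. Fix such an $S$ and put
$$B=d^3(|S|+1),\qquad\theta=2B/R(S).$$

*Except with probability $e^{-B}$, every set listed before $Q_0(S)$ arrives by time $\theta$.* If $R(S)\le2$, then $\theta\ge d^2$ and this always holds. Otherwise, the nonempty subsets of $S$ have total rate $R(S)-1\ge R(S)/2$. So one of them arrives by time $\theta$, except with probability $e^{-B}$. If that subset is listed, then $Q_0(S)$ comes no later than it. If it is not listed, then $\theta>d^2$. The assertion holds in both cases.

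*Few sets arrive by time $\theta$.* For $1\le k\le d$, let $X_k$ count the sets $T$ with $|T\setminus S|=k$ that arrive by time $\theta$. No listed set has a larger $k$. The variable $X_k$ is a sum of independent indicators, and (3) gives
$$\mathbb E X_k\le\theta d^{2k}R(S)=2Bd^{2k}.$$
Hence $\mathbb E e^{X_k}\le\exp((e-1)\mathbb E X_k)\le\exp(4Bd^{2k})$. By Markov's inequality, except with probability $e^{-B}$,
$$X_k\le5Bd^{2k}=5d^{2k+3}(|S|+1)\le\big(d^6(|S|+1)\big)^k.$$

Thus the stability condition fails at $S$ with probability at most $(d+1)e^{-B}$. Since $|\Omega_d|\le2^{d^2}$, the probability that it fails at some $S$ is at most
$$\sum_{j\ge0}2^{d^2j}(d+1)e^{-d^3(j+1)}\le2(d+1)e^{-d^3}\le e^{-d}.$$

Now let $V$ be as in item 2. By (2), the nonempty subsets of $V$ have total rate at least $1/d$. The probability that none of them arrives by time $d^2$ is at most $e^{-d}$. Therefore $\Pr[Q(V)=\emptyset]\le2e^{-d}\le2^{-d}$. ■

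## Appendix B. Universal Prediction with Hard NP

We define a random oracle $A$ and show that each item of Theorem 3 holds with probability 1.

### B.1. Construction of the Oracle

By induction on $|y|$, we assign to every string $y$ a selection tree $\mathcal T_y$ of cost at most $|y|$ with a one-bit output. The trees are chosen at random, **independently of $W$**. We put $y\in A$ iff $\mathcal T_y$ outputs 1 in the world $W$. There are three kinds of strings.

- *Verification strings.* If $y=0zw$ for a point $(z,w)$, then $\mathcal T_y$ makes the membership query for that point and outputs 1 iff the answer is nonempty.
- *Prediction strings.* These begin with 1, encode a tuple $(t,E,h,x,j)$, and are padded to length exactly $t^{a+2}$. Here $t\ge8$, $|E|\le t$, $h$ has length less than $t$, and $j\le t^3$. The tree runs Algorithm Predict below on $(t,E,h,x)$ and outputs bit $j$ of the result.
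- *All other strings.* The tree makes no query and outputs 0.

To define Predict, fix $t$ and $E$, and set
$$d=t^9,\qquad\delta=t^{-3},\qquad r=\lfloor\log t\rfloor.$$
The oracle gates of $E$ have total fan-in at most $t$, so the trees for their queries are already defined. Substituting these trees for the gates gives, for each $u$ and $x$, a tree $\mathcal T_{u,x}$ of cost at most $t$. In the world $W$, this tree outputs $E^A(u,x)$.

Let $h$ be a history of length $m\le t$. An *explanation* of $h$ is a pair $(u,\tau)$, where $\tau$ is a leaf of the tree that runs $\mathcal T_{u,x_1},\dots,\mathcal T_{u,x_m}$ in order, and the $m$ outputs at $\tau$ are $b_1,\dots,b_m$. The support of $\tau$ is a subset of $\Omega_t$ of size at most $t^3$. For any world $S$, define
$$Z_S(h)=2^{-s}\sum_{\substack{(u,\tau)\text{ explains }h\\ \tau\text{ is }S\text{-feasible}}}d^{-|\operatorname{supp}\tau\setminus S|}.$$
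For the empty history, $Z_S(h)=1$.

If $Z_S(h)>0$, draw an explanation with probability proportional to its term in this sum, and let $\mu_{S,h}$ be the distribution of $\operatorname{supp}\tau\setminus S$. For every $t$, $E$, $h$, and $S\subseteq\Omega_t$, independently draw a detector $Q_{S,h}$ for $\mu_{S,h}$ from Lemma 11, and fix it once and for all. If $Z_S(h)=0$, let $Q_{S,h}$ be trivial. Every set listed in $Q_{S,h}$ is contained in $\Omega_t\setminus S$.

> **Algorithm Predict**
>
> **Input:** $t$, $E$, a history $h=((x_1,b_1),\dots,(x_{m-1},b_{m-1}))$ with $m\le t$, and an example $x_m$.
>
> 1. Make the membership query for every point of $\Omega_r$. Let $S_0$ be the set of points found, and put $S:=S_0$.
> 2. For $i=1,\dots,m$:
>    - (a) Ask $Q_{S,\,h_{i-1}\circ(x_i,0)}$ and $Q_{S,\,h_{i-1}\circ(x_i,1)}$. Then add both answers to $S$.
>    - (b) If $|S\setminus S_0|\ge t^3$, **abort** with output 0.
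>    - (c) If either answer was nonempty, go back to (a). Otherwise put $S_i:=S$.
> 3. For $b\in\{0,1\}$, let
> $$q(b)=\frac{Z_S(h\circ(x_m,b))}{Z_S(h\circ(x_m,0))+Z_S(h\circ(x_m,1))},$$
> or $q(b)=1/2$ if the denominator is zero. **Return** the integer $J=\lceil(1-\delta)q(1)/\delta\rceil$.

Step 1 makes at most $2t^{a+1}$ queries. Each pass through (a) either enlarges $S$ or finishes a value of $i$. So Step 2 makes at most $2(t^3+t)$ queries, each of them $t^{54}$-stable. The whole tree therefore has cost at most $t^{a+2}$, which completes the induction.

The predictor reads $J$ from the oracle in polynomial time. It outputs $\pi(1\mid h,x_m)=\delta J$ and $\pi(0\mid h,x_m)=1-\delta J$. Since $(1-\delta)q(1)\le\delta J\le(1-\delta)q(1)+\delta$, a run that does not abort satisfies
$$\pi(b\mid h,x_m)\ge(1-\delta)q(b)\qquad\text{for both }b\in\{0,1\}.\tag{4}$$

### B.2. Proof of Theorem 3, Item 1

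We first show that imagined points add little weight in one round.

**Claim 1** *If $|S|\le2t^3$ and $h$ has length less than $t$, then for every $x$,*
$$Z_S(h\circ(x,0))+Z_S(h\circ(x,1))\le(1+\delta)Z_S(h).$$

**Proof** An explanation counted on the left consists of an explanation $(u,\tau)$ of $h$ followed by a leaf $\tau'$ of $\mathcal T_{u,x}$. Both leaves are reached in the world $S\cup\operatorname{supp}\tau\cup\operatorname{supp}\tau'$. Hence $\tau$ is $S$-feasible by Lemma 9, and $\tau'$ is $S_\tau$-feasible for $S_\tau=S\cup\operatorname{supp}\tau$.

The weight of this explanation is the weight of $(u,\tau)$ multiplied by $d^{-|\operatorname{supp}\tau'\setminus S_\tau|}$. We have $|S_\tau|\le3t^3$, so $t^2(|S_\tau|+t^2)\le4t^5$. For fixed $(u,\tau)$, Lemma 10 bounds the sum of these multipliers by
$$\sum_{k\ge0}(4t^5/d)^k\le\sum_{k\ge0}(\delta/2)^k\le1+\delta,$$
where we used $t\ge8$. ■

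Call a set $S\subseteq W$ *saturated for $h$* if
$$Z_{S'}(h)\le(1+\delta)Z_S(h)\qquad\text{whenever }S\subseteq S'\subseteq W.$$

**Claim 2** *For each $t\ge8$, the following holds with probability at least $1-2^{-t}$. For all $E$ with $|E|\le t$, all $h$ of length at most $t$, and all $S\subseteq W_t$ with $|S|\le2t^3$, if $Q_{S,h}(W)=\emptyset$, then $S$ is saturated for $h$.*

**Proof** Fix $W$ and the trees for strings of length at most $t$. These determine which sets are saturated, and the detectors with parameter $t$ are still to be drawn.

Suppose that $S$ is not saturated for $h$. By Lemma 9, every explanation counted in $Z_{S'}(h)$ for $S'\supseteq S$ is also counted in $Z_S(h)$. In particular, $Z_S(h)>0$. Let $S\subseteq S'\subseteq W$ and write $N=\operatorname{supp}\tau\setminus S$. Then
$$|\operatorname{supp}\tau\setminus S'|\ge|N|-|N\cap W|.$$
Summing over explanations gives
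$$Z_{S'}(h)\le Z_S(h)\cdot\mathbb E_{N\leftarrow\mu_{S,h}}\big[d^{|N\cap W|}\big].$$
Since $S$ is not saturated, this expectation exceeds $1+\delta\ge1+1/d$. Lemma 11 now gives $\Pr[Q_{S,h}(W)=\emptyset]\le2^{-t^9}$.

There are at most $2^{t+1}$ circuits $E$, at most $2^{t(t+1)+1}$ histories for each of them, and at most $2^{2t^3(t+1)}$ sets $S$. The product is at most $2^{t^5}$, and a union bound proves the claim. ■

**Claim 3** *For each $t\ge8$, with probability at least $1-2^{-t}$, Predict aborts in the world $W$ on no input with parameter $t$.*

**Proof** Fix all the trees and fix $S_0=W_r$, which has fewer than $2t$ points. For a fixed input, Step 2 is a selection tree of cost at most $c=t^{54}$. If it aborts in the world $W$, then the leaf reached is $S_0$-feasible by Lemma 9. Its support is contained in $W$ and has $k\ge t^3$ points outside $S_0$.

By Lemma 10, there are at most $(2t^{216})^k$ $S_0$-feasible leaves with $k$ points outside $S_0$. Since $2^{r+1}>t$, inequality (1) shows that each of them has its support inside $W$ with probability at most $t^{-220k}$. The probability of aborting is therefore at most
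$$\sum_{k\ge t^3}(2t^{-4})^k\le2\cdot4^{-t^3}.$$
There are at most $2^{2t^2}$ inputs with parameter $t$, and a union bound proves the claim. ■

By the Borel–Cantelli lemma, with probability 1 there is a $t_0\ge8$ such that the events of Claims 2 and 3 hold for all $t\ge t_0$. On smaller $t$, the predictor uses $t_0$ in place of $t$. So it remains to verify Definition 2 for $t\ge t_0$.

Let $h$ have length $m\le t$, and assume $M_E(h)>0$, since otherwise there is nothing to prove. Each $u$ consistent with $h$ gives an explanation, namely the leaf reached in the world $W$. This leaf has no points outside $W$, so
$$Z_W(h)\ge M_E(h).\tag{5}$$
The same observation and Lemma 9 show that $Z_S(h_i)>0$ for all $i$ and all $S\subseteq W$.

The detectors are fixed, so the runs of Predict on $(h_{i-1},x_i)$ for $i=1,\dots,m$ compute prefixes of one chain
$$S_0\subseteq S_1\subseteq\dots\subseteq S_m\subseteq W_t.$$
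No run aborts, so $|S_i|\le2t+t^3\le2t^3$. By Claim 2 and the stopping rule, $S_i$ is saturated for $h_i$ when $i\ge1$. The set $S_0$ is trivially saturated for the empty history.

Apply (4), then Claim 1, and then the saturation of $S_{i-1}$. This gives
$$\pi(b_i\mid h_{i-1},x_i)\ \ge\ \frac{1-\delta}{1+\delta}\cdot\frac{Z_{S_i}(h_i)}{Z_{S_i}(h_{i-1})}\ \ge\ \frac{1-\delta}{(1+\delta)^2}\cdot\frac{Z_{S_i}(h_i)}{Z_{S_{i-1}}(h_{i-1})}.$$
The product over $i$ telescopes. Using the saturation of $S_m$ with $S'=W$, and then (5), we obtain
$$\pi(h)\ge(1-\delta)^{3m}Z_{S_m}(h)\ge(1-\delta)^{3m+1}Z_W(h)\ge\Big(1-\frac{3t+1}{t^3}\Big)M_E(h).$$
The last factor is at least $1-1/t$. ■

### B.3. Proof of Theorem 3, Item 2

Let $L$ consist of the nonempty strings $z$ such that $w(z)$ begins with 1. The string $w(z)$ is the unique $w\in\{0,1\}^{a|z|}$ with $0zw\in A$. Hence $L\in\mathsf{UP}^A\cap\mathsf{coUP}^A$.

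Fix all the trees, a length $n$, and the set $S=W_{n-1}$. Let $\beta\in\{0,1\}^{2^n}$ be the truth table of $L$ on inputs of length $n$. It is still uniform. Conditioning on $\beta$ reveals only one bit of each witness of rank $n$. So every set $N$ of $k$ points outside $S$ satisfies
$$\Pr[N\subseteq W\mid\beta]\le2^{-(an-1)k}.\tag{6}$$

Fix an $n$-input oracle circuit $C$, and let $\sigma=|C|\ge n$. We may assume $\sigma\le2^n$, since the bound is trivial otherwise. Evaluating $C$ on all $2^n$ inputs is a selection tree of cost at most $4^n$. Each of its leaves $\tau$ carries a fixed truth table.

Call $\tau$ *accurate* if its table agrees with $\beta$ on more than a $1/2+\sqrt{\sigma/2^n}$ fraction of the inputs. This event depends only on $\beta$. By Hoeffding's inequality, it has probability at most $e^{-2\sigma}$.

If $C^A$ violates item 2, then the leaf reached in the world $W$ is $S$-feasible, is accurate, and has its support inside $W$. Since $|S|<2^n$, Lemma 10 gives at most $2^{(8n+1)k}$ $S$-feasible leaves with $k$ points outside $S$. By (6), the probability that $C^A$ violates item 2 is at most
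$$\sum_{k\ge0}2^{(8n+1)k}\,2^{-(an-1)k}\,e^{-2\sigma}\le2e^{-2\sigma}.$$
There are at most $2^\sigma$ circuits of description length $\sigma$. Some circuit therefore violates item 2 at length $n$ with probability at most
$$2\sum_{\sigma\ge n}(2/e^2)^\sigma=O(3^{-n}).$$
The Borel–Cantelli lemma completes the proof. ■

### B.4. Proof of Theorem 3, Item 3

We use the theorem that the polynomial hierarchy is infinite relative to a random oracle, in the following form.

**Fact 1 (Rossman et al. 2015)** *For every fixed oracle $Y$ and every $k$, a uniformly random language $L$ satisfies $\mathsf{PH}^L\not\subseteq(\Sigma_k^p)^{L\oplus Y}$ with probability 1.*

The theorem is usually stated without $Y$. Its proof turns a $\Sigma_k^p$ machine into a constant-depth circuit whose inputs are the bits of $L$, and applies a lower bound that holds for all such circuits. The answers of $Y$ are constants in this circuit, so the proof is unchanged.

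Let $Y$ encode all the trees $\mathcal T_y$ and all bits of the witnesses other than their first bits. A query in $\mathcal T_y$ has at most $2^{\mathsf{poly}(|y|)}$ entries, each of polynomial length. A node can be named by the indices of the answers that lead to it. We can thus arrange $Y$ so that list lengths, list entries, and leaf outputs can be read in time $\mathsf{poly}(|y|)$. Apart from the empty string, $L$ is a uniformly random language independent of $Y$.

Membership in $W$ is decidable in $\mathsf P^{L\oplus Y}$. The first listed set contained in $W$ can therefore be found by binary search with an $\mathsf{NP}^{L\oplus Y}$ oracle. It follows that $A\in(\Delta_2^p)^{L\oplus Y}$, and so $(\Sigma_k^p)^A\subseteq(\Sigma_{k+1}^p)^{L\oplus Y}$ for every $k\ge1$.

On the other hand, $L\in\mathsf{NP}^A$ gives $\mathsf{PH}^L\subseteq\mathsf{PH}^A$. If $\mathsf{PH}^A=(\Sigma_k^p)^A$ for some $k$, then $\mathsf{PH}^L\subseteq(\Sigma_{k+1}^p)^{L\oplus Y}$. By Fact 1, this has probability 0.

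Finally, $\mathsf{NP}^A\subseteq\mathsf{coNP}^A/\mathsf{poly}$ would collapse $\mathsf{PH}^A$ to its third level, by the relativizing theorem of Yap (1983). ■

All three items hold with probability 1, so some oracle $A$ satisfies them simultaneously. This proves Theorem 3.

## Appendix C. From Universal Prediction to Learning

### C.1. Proof of Theorem 4

In each application, we choose a polynomially bounded $t\ge3$ that is at least the description length of the evaluation circuit and at least the length of the history. When the examples are the indices $1,\dots,\ell$ in order, we identify a history with its label string $y$. Then $\pi$ is a probability distribution on $\{0,1\}^\ell$.

**Range refutation.** Let $E(u,i)$ be the $i$-th bit of $G(u)$, and take $t\ge k+1$. Reject $y$ iff $\pi(y)\ge(1-1/t)2^{-n}$. Every $y$ in the range has $M_E(y)\ge2^{-n}$ and is rejected. Since $\sum_y\pi(y)=1$, at most $2^n/(1-1/t)\le(1+1/k)2^n$ strings are rejected.

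**Realizable learning.** Take $t\ge s+1$. The learner keeps the history $h$ of the rounds in which it erred, and predicts a most likely label under $\pi(\cdot\mid h,x)$. Each recorded label had probability at most $1/2$. After $s+1$ mistakes we would have
$$2^{-s-1}\ge\pi(h)\ge(1-1/t)2^{-s},$$
which is impossible for $t\ge3$.

Given $m$ independent examples, run the online learner on them and output its prediction rule from a uniformly random round. The expected error of this rule equals the expected number of mistakes divided by $m$, which is at most $s/m$.

**Agnostic learning.** The following truncation step is in the spirit of Cutkosky and Orabona (2018). Write labels as $\pm1$. If $m<4(s+1)$, the regret bound is trivial. Otherwise let $g=\sqrt{(s+1)/m}\le1/2$, and let $\gamma$ be the power of two with $g/2<\gamma\le g$.

Define an evaluation circuit $E'$ with representation $(u,\rho_1,\dots,\rho_m)$. On the example $(x,i)$, it outputs $E(u,x)$, negated with probability $(1-\gamma)/2$ over the choice of $\rho_i$.

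The learner runs the universal predictor for $E'$ on a recorded history. In round $i$, let $p_i\in[-1,1]$ be the mean of the predicted label of $(x_i,i)$, and let $v_i$ be $p_i/\gamma$ truncated to $[-1,1]$. The learner outputs a random sign with mean $v_i$. After seeing $b_i$, it records the round unless $b_ip_i>\gamma$.

Let $I$ be the set of recorded rounds, and let $f$ be any concept of $E$. Definition 2 gives
$$\prod_{i\in I}\frac{1+b_ip_i}{2}\ \ge\ 2^{-s-1}\prod_{i\in I}\frac{1+\gamma b_if(x_i)}{2}.$$
Take natural logarithms. Use $\ln(1+\xi)\le\xi$ on the left, and $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$ on the right. We obtain
$$\sum_{i\in I}b_i\Big(f(x_i)-\frac{p_i}{\gamma}\Big)\le\gamma m+\frac{s+1}{\gamma}\le3\sqrt{(s+1)m}.$$
For $i\in I$, we have $b_ip_i/\gamma\le1$, so $b_iv_i\ge b_ip_i/\gamma$. For $i\notin I$, we have $b_iv_i=1\ge b_if(x_i)$. The expected regret against $f$ is therefore
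$$\frac12\sum_{i=1}^m b_i\big(f(x_i)-v_i\big)\le\frac32\sqrt{(s+1)m}.$$
Choosing the rule from a uniformly random round gives the bound for independent examples, as before.

**Extrapolation.** Let $E((u,\rho),i)$ be the $i$-th bit of $F(u,\rho)$. For all $u$ and $y$,
$$\pi(y)\ge2^{-s-1}\Pr_\rho[F(u,\rho)=y].$$
This bounds the divergence by $s+1$. If the output is divided into $m$ blocks, the chain rule shows that the expected conditional divergence of a uniformly random block, given the earlier blocks, is at most $(s+1)/m$.

**Compression.** If $T\ge2^{|y|}$, we try all programs of length at most $|y|$ and output a shortest one that works. If none works, we output a program that contains $y$ literally.

Otherwise, round $T$ up to a power of two, which can be described with $O(\log|y|)$ bits. For each $s\le|y|$, let $E_s(u,i)$ be the $i$-th output bit of the $s$-bit program $u$ on input $z$ after that many steps, or 0 if there is no such bit. Let $\pi_s$ be the resulting distribution on $\{0,1\}^{|y|}$.

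Find the least $s$ with $\pi_s(y)\ge2^{-s-1}$. If $\mathrm K^T(y\mid z)\le|y|$, such an $s$ exists and is at most $\mathrm K^T(y\mid z)$. So if no such $s$ exists, the literal program meets the bound.

If $s$ exists, we use arithmetic coding. Partition $[0,1)$, in lexicographic order of $y'$, into half-open intervals of lengths $\pi_s(y')$. The interval of $y$ contains a multiple of $2^{-s-1}$. This number has an $(s+1)$-bit description and determines $y$. Both encoding and decoding take polynomial time, using the next-bit probabilities. Besides this number and $z$, the decoder needs only $s$, $|y|$, and the rounded time bound. The program therefore has length $s+O(\log|y|)$. ■

### C.2. Proof of Corollaries 5 and 6

By item 2 of Theorem 3, $\mathsf{NP}^A\not\subseteq\mathsf P^A/\mathsf{poly}$, so (LH0) holds relative to $A$.

Let $\{G_z\}$ be polynomial-time computable relative to $A$, with $\ell\ge n+2$. Given $z$, construct an oracle circuit for $G_z$ and apply item 1 of Theorem 4 with $k=2$. The test rejects the whole range and rejects at most a $3/8$ fraction of all strings. Hence no AIHSG exists. Items 2 and 3 of Theorem 4, applied to universal oracle circuits, give the learners. Items 2 and 3 of Theorem 3 supply the stronger assumptions in the statement. This proves Corollary 5.

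For Corollary 6, run the algorithm of item 5 of Theorem 4 and compare the length of its output with $s+O(\log|y|)$. This solves GapMINKT and its conditional version in $\mathsf P^A$. Substituting this algorithm into a $\mathsf{coNP}/\mathsf{poly}$-Turing reduction from $\mathsf{NP}^A$ would give $\mathsf{NP}^A\subseteq\mathsf{coNP}^A/\mathsf{poly}$, which contradicts item 3 of Theorem 3. The average-case hardness of $\mathsf{NP}^A$ is item 2 of that theorem. ■
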